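\documentclass[9pt,twocolumn,technote,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\tph}{\tilde\phi}
\newcommand{\spow}[2]{\lfloor #1\rceil^{#2}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\begin{document}
\title{Short Proofs for Barrier Function-Based Adaptive Continuous
Higher-Order Sliding Mode Controllers, with Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chitour, Obeid, Laghrouche and Fridman proposed two adaptive controllers for
a chain of integrators with unbounded perturbations. We give short proofs of
corrected forms of their two stabilization theorems. For the first
controller, built on a strongly adapted feedback pair, one monotonicity
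argument yields invariance of the target together with a margin to its
boundary. For the second, with constant control coefficient and Lipschitz
perturbation, one estimate in the original coordinates yields invariance and
bounded gains once the target is reached. Counterexamples show that two
corrections are necessary: an exponent in the margin must be changed, and the
second controller needs a non-degeneracy condition to reach its target. A
separate argument shows that the original growth condition on the reaching
gain remains sufficient.
\end{abstract}

\section{Introduction}

Higher Order Sliding Mode Controllers (HOSMCs) stabilize a perturbed chain of
integrators in finite time. Discontinuous HOSMCs \cite{Levant} are tuned from
a bound on the perturbation. Continuous ones, such as the Higher Order
Super-Twisting (HOST) algorithm \cite{LHC}, are tuned from a bound on its
derivative.

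When these bounds are unknown, one can raise the gain until the state enters
a prescribed set, and then switch to a barrier function (BF) which blows up
at the boundary of that set. This was done for first order sliding modes in
\cite{OFLH}, for super-twisting in \cite{OLFCH}, and for discontinuous HOSMCs
with bounded perturbations in \cite{LHCOF}.

Chitour, Obeid, Laghrouche and Fridman \cite{COLF} treat continuous HOSMCs
and unbounded perturbations. Their main theorem, \cite[Thm.~1]{COLF}, concerns
perturbations with a known growth profile. Its proof takes four lemmas and a
proposition: contact with the barrier is excluded by contradiction, and a
second argument gives an eventual margin. Their Theorem~2 concerns an adaptive
HOST algorithm. Its proof takes six lemmas, with a state-dependent change of
coordinates and separate estimates for existence and boundedness. We know of
no other proofs of these results.

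This note simplifies both arguments.
\begin{itemize}
\item For the first controller, the ratio of the Lyapunov function to the
barrier level cannot increase when it is close to one. This gives the margin
from the switching time on. Invariance and global existence follow from the
margin, so no analysis at the barrier is needed.
\item For the second controller, a single inequality gives existence,
invariance and boundedness. It uses no change of coordinates and no
homogeneity identity.
\end{itemize}

Two assertions of \cite{COLF} are false as printed, and we prove them in
corrected form.

(a) The margin in \cite[Thm.~1(iii)]{COLF} contains a wrong power of the
growth profile, which matters only if the profile is unbounded.
Section~\ref{sec:ex1} gives a counterexample for which our power is optimal.

(b) The reaching assertion of \cite[Thm.~2]{COLF} can fail for a feedback pair
which is merely adapted (Section~\ref{sec:ex2}). It holds for non-degenerate
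pairs. These include the strongly adapted ones, on which the proof in
\cite{COLF} relies.

All other assertions of the two theorems are obtained under their original
hypotheses. The wrong power in (a) also enters the growth condition on the
reaching gain in \cite[Thm.~1]{COLF}. Our short proof, like the argument of
\cite{COLF} once corrected, needs the corrected condition. The Appendix covers
the printed one by a longer argument. That part fills a gap and is not offered
as a simplification.

The controllers and the basic inequality \eqref{basic} are those of
\cite{COLF}. Trapping a trajectory at a positive distance from a barrier is
the standard method of funnel control \cite{IRS}, and it is used for bounded
perturbations in \cite{LHCOF}. The Lyapunov function of
Section~\ref{sec:case2} is that of \cite{COLF}, written in the original
variables and with a saturation of small slope. Related logarithmic functions
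appear in \cite{OLFCH,TGT}.

Sections~\ref{sec:pb} and~\ref{sec:prelim} set up the problem and the
notation. Sections~\ref{sec:case1} and~\ref{sec:case2} treat the two
controllers, and Section~\ref{sec:concl} concludes.

\section{Problem statement}\label{sec:pb}

Let $r\ge1$, $J_rz=(z_2,\dots,z_r,0)^T$ and $e_r=(0,\dots,0,1)^T$. We study
\begin{equation}\label{sys}
\dot z=J_rz+e_r\big(\gamma(t)u+\phi(t)\big),\qquad z\in\R^r,\ u\in\R,
\end{equation}
where $\gamma,\phi$ are measurable and locally bounded on $\R_+$, under one of
the following assumptions.

\smallskip\noindent{\bf Case 1:} $\gamma\ge\gamma_m$ and
$|\phi|\le\phi_M\tph$ a.e., where $\tph\ge1$ is a known continuous
non-decreasing function.

\smallskip\noindent{\bf Case 2:} $\gamma\equiv\gamma_m$, and
$\psi=\phi/\gamma_m$ is $\psi_M$-Lipschitz.

\smallskip
The positive constants $\gamma_m,\phi_M,\psi_M$ are not available to the
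controller. The state must enter a prescribed neighborhood of the origin in
finite time and remain there.

\section{Preliminaries}\label{sec:prelim}

Fix $\kappa\in(-1,0)$ and $p\in(0,2)$ such that $p_i=p+(i-1)\kappa>0$ for
$1\le i\le r+1$. Let $\delta_\lambda z=(\lambda^{p_i}z_i)_{i\le r}$. A function
$f$ is homogeneous of degree $k$ if $f\circ\delta_\lambda=\lambda^kf$ for all
$\lambda>0$. Write $\spow{x}{k}=|x|^k\operatorname{sgn}x$ and
\[
a=1+\frac\kappa2\in\Big(\frac12,1\Big),\qquad
\gamma_r=\frac{p_{r+1}}{2-p_r},\qquad b=a\gamma_r .
\]

\begin{definition}[\cite{COLF}]
Let $V:\R^r\to\R_+$ be $C^1$, positive definite and homogeneous of degree $2$.
Let $u_r:\R^r\to\R$ be continuous and homogeneous of degree $p_{r+1}$. Put
$s=\partial_rV$ and $w=-u_rs$. Then $(V,u_r)$ is an adapted homogeneous
feedback pair (AHFP) if $w\ge0$ and, for some $c>0$,
\begin{equation}\label{nominal}
\langle\nabla V,J_rz+u_re_r\rangle\le-cV^a .
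\end{equation}
It is strongly adapted (sAHFP) if also $u_r=-l_r\spow{s}{\gamma_r}$ with
$l_r>0$.
\end{definition}

In \cite{COLF}, the left side of \eqref{nominal} is written $-\rho V^a$, with
$\rho$ continuous and between two positive constants. Since $\rho$ has degree
zero, we understand it to be defined off the origin, and the two formulations
are equivalent. Strongly adapted pairs come from Hong's construction
\cite{Hong}. We call an AHFP \emph{non-degenerate} if $u_r(z)=0$ implies
$s(z)=0$, a condition found in \cite{LHCOF}. Every sAHFP is non-degenerate.

The sublevel sets of $V$ are compact. By \eqref{nominal}, along
$\dot z=J_rz+e_r(k(t)u_r+d(t))$ one has
\begin{equation}\label{basic}
\dot V\le-cV^a-(k-1)w+ds .
\end{equation}

A trajectory is a maximal locally absolutely continuous solution. Uniqueness
is not assumed, and differential inequalities hold almost everywhere. We use
two elementary facts.
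\begin{itemize}
\item[(F1)] If $v$ is absolutely continuous on $[t_0,T]$ and $\dot v\le0$ on
$\{v>M\}$, then $v(T)\le\max(M,v(t_0))$.
\item[(F2)] A solution on a bounded interval, whose graph stays in a compact
subset of the domain of the equation, can be continued. Indeed its velocity is
bounded, so it has a limit, from which Carath\'eodory's existence theorem
applies.
\end{itemize}

\section{Case 1}\label{sec:case1}

\subsection{Adaptive controller design}

Let $\mu:\R_+\to(0,\infty)$ be $C^1$ and non-increasing, with
\begin{equation}\label{mu}
\dot\mu\ge-\tfrac c2\mu^a ,
\end{equation}
and let $l:\R_+\to[1,\infty)$ be continuous and non-decreasing. Let $\bar t$
be the first time at which $V(z(t))\le\mu(t)/2$, with $\bar t=\infty$ if there
is none. The first controller of \cite{COLF} is
\begin{equation}\label{ctrl1}
u=Lu_r(z),\qquad
L=\begin{cases}l(t),&t<\bar t,\\
l(\bar t)\big(2(1-V/\mu)\big)^{-b},&t\ge\bar t.\end{cases}
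\end{equation}
After $\bar t$, the closed loop is defined on $\{V(z)<\mu(t)\}$. The margin
will be measured by the non-increasing function
\[
\alpha=\mu\,\tph^{-(1+\gamma_r)/b}.
\]

\begin{theorem}\label{th1}
Consider \eqref{sys}, \eqref{ctrl1} in Case 1, with an sAHFP. There is
$C_1>0$, depending only on $\gamma_m$, $\phi_M$, $\mu(0)$ and the pair, such
that for every trajectory:
\begin{itemize}
\item[(i)] $z(\cdot)$ is defined on $\R_+$;
\item[(ii)] $\bar t$ is finite if $l(t)\alpha(t)^b\to\infty$;
\item[(iii)] for all $t\ge\bar t$,
\[
V(z(t))\le\big(1-C_1\alpha(t)\big)\mu(t)<\mu(t).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~1 of \cite{COLF} has $\tilde\alpha=\mu\tph^{-(1+b)/b}$ in place of
$\alpha$, and asserts the margin only for large times. The difference arises
in \cite[Lemma~3]{COLF}. The substitution $\tph\tilde\mu^a=\mu^a$ made there
gives $\tph\tilde\mu^{-b}=\tph^{1+\gamma_r}\mu^{-b}$, whereas
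$\tph^{1+b}\mu^{-b}$ is printed. If $\tph$ is bounded, $\alpha$ and
$\tilde\alpha$ agree up to constant factors.
\end{remark}

In (iii), $\alpha$ cannot be replaced by $\tilde\alpha$. In (ii) it can, by
the following complement. It is proved in the Appendix and is not used in the
proofs of Theorems~\ref{th1} and~\ref{th2}.

\begin{proposition}\label{reach}
In Case 1, let the AHFP be non-degenerate and let
$l\mu^{p_{r+1}/2}/\tph\to\infty$. Then no solution of \eqref{sys} with
$u=l(t)u_r(z)$ satisfies $V>\mu/2$ on all of $\R_+$.
\end{proposition}

The condition $l\tilde\alpha^b\to\infty$ of \cite{COLF} implies this growth
condition, because $p_{r+1}/2=b/(1+\gamma_r)<b$, $\mu\le\mu(0)$ and
$\tph\ge1$.

\subsection{Proof of Theorem~\ref{th1}}

\begin{lemma}\label{key}
There is $C_1\in(0,\frac1{2\mu(0)}]$ such that $\dot V\le-\frac c2V^a$
whenever $V\ge\mu/2$ and $L\ge(2C_1\alpha)^{-b}$.
\end{lemma}

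\begin{proof}
Define $\sigma(t)$ by $\phi_M\tph\,\sigma=\frac c2(\mu/2)^a$. Then
$\phi_M\tph/(l_r\sigma^{\gamma_r})=K\alpha^{-b}$ for a constant $K$. As
$\alpha\le\mu(0)$, a small enough $C_1$ gives
$\gamma_m(2C_1\alpha)^{-b}\ge1+K\alpha^{-b}$ at all times. Since
$w=l_r|s|^{1+\gamma_r}$, inequality \eqref{basic} yields
\[
\dot V\le-cV^a+\phi_M\tph\,|s|\big(1-(|s|/\sigma)^{\gamma_r}\big).
\]
The last term is negative if $|s|>\sigma$. Otherwise it is at most
$\phi_M\tph\,\sigma\le\frac c2V^a$.
\end{proof}

\emph{Before $\bar t$.} The functions $w$ and $s$ are homogeneous of degrees
less than $2$. Hence \eqref{basic} gives
$\dot V\le w+|\phi s|\le C\tph\,(1+V)$, and there is no blow-up. If
$l\alpha^b\to\infty$ and $\bar t=\infty$, then Lemma~\ref{key} applies at all
large times. The positive function $V^{1-a}$ then has derivative at most
$-(1-a)c/2$ on a half-line, which is impossible. This proves (ii).

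\emph{After $\bar t$.} Put $q=V/\mu<1$. Fix $T\ge\bar t$ in the interval of
existence, and let $M=1-C_1\alpha(T)\ge\frac12$. At a time $t\in[\bar t,T]$
where $q>M$, we have $1-q<C_1\alpha(t)$, so Lemma~\ref{key} applies. With
\eqref{mu}, it gives
\[
\dot q=\frac{\dot V-q\dot\mu}{\mu}\le\frac c2\,\mu^{a-1}(q-q^a)\le0 .
\]
Since $q(\bar t)\le\frac12$, (F1) gives $q(T)\le M$, which is (iii). On
bounded time intervals $q$ thus stays away from $1$, and (F2) gives (i).
\hfill$\square$

\subsection{An example}\label{sec:ex1}

Take $r=2$, $p=1$ and $\kappa=-\frac13$. Then $\gamma_2=\frac14$,
$b=\frac5{24}$, and
\[
\alpha=\mu\tph^{-6},\qquad \tilde\alpha=\mu\tph^{-29/5}.
\]
Choose a $C^1$ function $g:\R\to(0,\infty)$ such that
\begin{itemize}
\item $g(y)=|y|^3$ for large $|y|$;
\item $g(y)=1-|1+y|^{6/5}$ near $-1$, and $g<1$ on $(-1,0]$;
\item $g'>0$ on $[0,\infty)$, and $g'(1)>3g(1)$.
\end{itemize}
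Set $V=z_1^2g(y)$ with $y=z_2/\spow{z_1}{2/3}$, and $V(0,z_2)=|z_2|^3$. This
function is $C^1$, positive definite and homogeneous of degree $2$, with
\begin{equation}\label{exV}
s=\spow{z_1}{4/3}g'(y),\qquad
z_2\partial_1V=\tfrac23|z_1|^{5/3}y\,(3g-yg').
\end{equation}
At a zero $z\ne0$ of $s$ we have $y<0$, hence $z_2\partial_1V<0$. By
compactness of $\{V=1\}$, the feedback $u_2=-l_2\spow{s}{1/4}$ gives an sAHFP
when $l_2$ is large.

\begin{proposition}
Fix this pair, $\gamma\equiv1$, any admissible $\mu$, the value $l(0)$, and
$k\in(0,6)$. There are $\phi,\tph$ as in Case 1, with $\phi_M=1$, and a
trajectory of \eqref{sys}, \eqref{ctrl1} starting at $0$ such that
\[
\liminf_{t\to\infty}\ (1-V/\mu)\,\tph^{k}/\mu=0 .
\]
In particular, $k=29/5$ contradicts \cite[Thm.~1(iii)]{COLF}.
\end{proposition}

\begin{proof}
Here $\bar t=0$, so $l$ matters only through $l(0)$. Any locally Lipschitz
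path from $0$ with $\dot z_1=z_2$ and $V<\mu$ is a trajectory for
$\phi=\dot z_2-Lu_2$. It suffices to construct the path and $\tph$.

We start with a model path $\zeta$. For $h\le1$ and $t\in[-h,0]$, let
\[
y=-1+(|t|/h)^{5/6},\qquad \dot\zeta_1=\zeta_2=y\,\zeta_1^{2/3},\qquad
\zeta_1(0)=1 .
\]
Then $1\le\zeta_1^2\le1+C|t|$, and $1-g(y)$ lies between two positive
multiples of $(1+y)^{6/5}=|t|/h$. These constants do not depend on $h$. Fixing
$h$ small, we get $V(\zeta)<1$ on $[-h,0)$ and
\[
1-V(\zeta)\asymp|t|,\quad u_2(\zeta)=O(|t|^{1/24}),\quad
\dot\zeta_2=O(|t|^{-1/6}).
\]
The segment from $0$ to $\zeta(-h)$ lies on the $z_1$-axis and in the open set
$\{V<1\}$. By moving $\zeta_1$ slowly, with $\zeta_2=\dot\zeta_1$, we extend
$\zeta$ to the left inside $\{V<1\}$ so that it vanishes on a half-line.

Suppose the state is at the origin. For $T$ far enough in the future, continue
with
\[
z(t)=\delta_{\sqrt{\mu(T)}}\,\zeta\big((t-T)/\mu(T)^{1/6}\big).
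\]
Then $V<\mu(T)\le\mu(t)$. As $t\uparrow T$, we have $1-V/\mu\asymp T-t$, so
$L=O((T-t)^{-5/24})$ and $\phi=O((T-t)^{-1/6})$. At time $T-d$, switch to
$\dot z_2=u_2(z)$. By \eqref{nominal} and \eqref{mu}, $V/\mu$ then does not
increase, and the state returns to the origin in finite time. By continuity,
$\phi=(1-L)u_2$ is still $O(d^{-1/6})$ up to some time $t'>T-d$. Thus
$N=1+\operatorname{ess\,sup}_{[0,t']}|\phi|$ is $O(d^{-1/6})$, and at time
$T-d$,
\begin{equation}\label{small}
(1-V/\mu)N^k/\mu=O(d^{1-k/6}).
\end{equation}
The constants depend on $T$ and on the past, but not on $d$.

Repeat this excursion with $T_n\to\infty$, choosing $d_n$ so that
\eqref{small} is below $1/n$. Let $\tph=N_n$ on $[t'_{n-1},T_n-d_n]$, where
$t'_0=0$, and let $\tph$ be affine in between. Then $\tph$ is continuous,
non-decreasing and at least $\max(1,|\phi|)$, and the claim follows.
\end{proof}

\section{Case 2}\label{sec:case2}

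\subsection{Adaptive controller design}

Fix $\vep>0$ and $l$ as before. Let $\bar t$ be the first time at which
$V\le\vep/2$, and put $B=\vep/(\vep-V)\ge1$ on $\{V<\vep\}$. The adaptive HOST
controller of \cite{COLF} is
\begin{equation}\label{ctrl2}
u=L_1u_r(z)+\xi,\qquad\dot\xi=-L_2s(z),\qquad\xi(0)=0,
\end{equation}
where
\[
(L_1,L_2)=\begin{cases}(l(t),\,0),&t<\bar t,\\
\big(l(\bar t)(B/2)^{1-a},\,B\big),&t\ge\bar t.\end{cases}
\]

\begin{theorem}\label{th2}
Consider \eqref{sys}, \eqref{ctrl2} in Case 2, with an AHFP. For every
trajectory:
\begin{itemize}
\item[(i)] $(z,\xi)$ is defined on $\R_+$;
\item[(ii)] $\bar t$ is finite if the pair is strongly adapted and
$l(t)/t^{1+\gamma_r}\to\infty$;
\item[(iii)] if $\bar t$ is finite, there are $Z_*<\vep$ and $\xi_*>0$ such
that $V\le Z_*$ and $|\xi+\psi|\le\xi_*$ for all $t\ge\bar t$. In particular,
$L_1$ and $L_2$ are bounded.
\end{itemize}
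\end{theorem}

\begin{remark}
The condition on $l$ in \cite[Lemma~6]{COLF} is $l(t)/t^{2+2b}\to\infty$. It
implies the one in (ii), since $2b>\gamma_r$. By Proposition~\ref{reach} with
$\mu\equiv\vep$ and $\tph=1+t$, item (ii) extends to all non-degenerate pairs
and all $l$ with $l(t)/t\to\infty$.
\end{remark}

\subsection{Proof of Theorem~\ref{th2}}

\emph{Before $\bar t$.} Here $\xi=0$, and we are in Case~1 with
$\mu\equiv\vep$ and $\tph=1+t$. The first step of the proof of
Theorem~\ref{th1} excludes blow-up for any AHFP, and it gives (ii).

\emph{After $\bar t$.} With $\eta=\xi+\psi$, the closed loop is
\[
\dot z=J_rz+\gamma_me_r(L_1u_r+\eta),\qquad\dot\eta=-Bs+\dot\psi .
\]
The functions $z_r,u_r,s,w$ are bounded on $\{V<\vep\}$. Put $m=c\vep^a$, and
fix $\theta>0$ such that $2\psi_M\theta|z_rs|\le m/2$ on that set. Let
\[
G=F-H,\quad F=\vep\ln B+\tfrac{\gamma_m}2\eta^2,\quad
H=2\psi_Mz_r\tanh(\theta\eta).
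\]
Below, $C$ denotes constants which do not depend on time.

The derivative of $\vep\ln B$ is $B\dot V$. When we apply \eqref{basic}, the
terms $\pm\gamma_mB\eta s$ cancel, and
\begin{align*}
\dot F&\le-cBV^a+B(1-\gamma_mL_1)w+\gamma_m\eta\dot\psi\\
&\le-mB+\gamma_m\psi_M|\eta|+C .
\end{align*}
For the second line, note that $BV^a\ge\vep^{a-1}BV=\vep^a(B-1)$, and that
$1-\gamma_mL_1<0$ for large $B$. Next,
$\eta\tanh(\theta\eta)\ge|\eta|-1/\theta$, while $|\tanh|$ and $|\tanh'|$ are
at most $1$. Hence
\[
\dot H\ge2\gamma_m\psi_M|\eta|-\tfrac m2B-CB^{1-a}.
\]
Subtracting,
\[
\dot G\le-\tfrac m2B-\gamma_m\psi_M|\eta|+CB^{1-a}.
\]
The right side is negative when $B+|\eta|$ is large. Since $H$ is bounded, it
is therefore negative when $G$ is large. By (F1), $G$ is bounded above on the
whole interval of existence, and so are $F$, $B$ and $|\eta|$. This is (iii),
and (F2) gives (i).\hfill$\square$

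\subsection{An example}\label{sec:ex2}

Take the pair of Section~\ref{sec:ex1}. By \eqref{exV} and $g'(1)>3g(1)$, we
have $z_2\partial_1V<0$ when $y$ lies in a small closed neighborhood $I$ of
$1$. Multiply $u_2$ by a continuous function $\chi(y)\in[0,1]$ with
$\chi(1)=0$ and $\chi=1$ outside $I$. The left side of \eqref{nominal} remains
negative on $\{V=1\}$, so the new pair is an AHFP.

Let $\gamma\equiv1$ and $\phi(t)=\frac29(t+t_0)$ with $t_0>0$, which falls
under Case~2. Along
\[
z(t)=\big((t+t_0)^3/27,\ (t+t_0)^2/9\big)
\]
we have $y=1$, so the feedback vanishes. For large $t_0$, also $V>\vep/2$ at
all times. Thus $(z,0)$ is a trajectory of \eqref{sys}, \eqref{ctrl2} with
$\bar t=\infty$, whatever $l$ is. The reaching assertion of
\cite[Thm.~2]{COLF} therefore fails for this AHFP.

\section{Conclusion}\label{sec:concl}

For both controllers of \cite{COLF}, one a priori bound after the switching
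time gives global existence, invariance and a margin to the barrier. For
strongly adapted pairs in Case~1, the relative margin is at least $C_1\alpha$,
and the power of $\tph$ in $\alpha$ cannot be improved in general. In Case~2,
the gains are bounded for every adapted pair once the target is reached.
Reaching is guaranteed for non-degenerate pairs when $l(t)/t\to\infty$.

\appendix[Proof of Proposition~\ref{reach}]

Under the weaker growth condition, $V$ need not decrease at every instant. We
show that it decreases over short intervals, by erasing loops of $z_r$. The
devices are chronological loop erasure, as in \cite{Lawler}, and running
maxima, as in F.~Riesz's rising sun lemma.

Suppose that $V>\mu/2$ on $\R_+$. Write $z=(x,y)$, now with $y=z_r$, and set
\[
f=\langle\nabla V,J_rz\rangle,\qquad S=\{\tfrac12\le V\le2\},\qquad
R=\max_S|y| .
\]
Since $f\le-cV^a+w$, there is $\sigma_0>0$ such that $f\le-c/2$ on
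$S\cap\{|s|\le\sigma_0\}$. If $r=1$, there is no $x$, and $\partial_{r-1}V$ is
read as $0$.

\emph{Step 1: rescaling.} Given $t_0$, let $Z=V(z(t_0))$ and replace $z$ by
$t\mapsto\delta_{Z^{-1/2}}z(t_0+Z^{1-a}t)$. This path starts on $\{V=1\}$. It
solves the same system, with coefficients evaluated at the original time and
$\phi$ multiplied by $Z^{-p_{r+1}/2}$. While it lies in $S$ we have $\mu<4Z$,
so the new perturbation is $o(l)$, uniformly as $t_0\to\infty$. Moreover
$l\to\infty$, and $w>0$ wherever $s\ne0$. Hence, for each $\sigma>0$ and all
large $t_0$,
\begin{equation}\label{push}
z\in S,\ |s|\ge\sigma\quad\Longrightarrow\quad s\dot y\le-1/\sigma .
\end{equation}
We shall find $\tau\in(0,1/c]$ such that, for all large $t_0$, the rescaled
path has $V\le1-c\tau/8$ at some time in $[0,\tau]$. This suffices. Iteration
gives original times $t_n$ at which $Z_n=V(z(t_n))$ decays geometrically, with
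$0\le t_{n+1}-t_n\le\tau Z_n^{1-a}$. These times are bounded, which
contradicts $V>\mu/2$.

Let $z\in S$ on $[0,T]$, with $T\le\tau$, and put $\nu=c/(32R)$. Since
$\dot x$ is bounded on $S$, uniform continuity lets us fix $\tau$,
independently of $t_0$, with the following property. For each $|y_0|\le R$, the
functions $s$, $f$, $\partial_{r-1}V$ at $(x(t),y_0)$ oscillate over $[0,T]$
by at most $\sigma_0/2$, $c/8$, $\nu$ respectively. Then fix
$\sigma\in(0,\sigma_0/2]$ with
\[
\max_Sf-1/\sigma\le-c/4,\qquad 12R\sigma\le c\tau/8,
\]
and take $t_0$ so large that \eqref{push} holds. Let
$\beta(y)=\partial_{r-1}V(x(0),y)$.

\emph{Step 2: loops.} A loop at level $y_0$ is an interval
$[t_1,t_2]\subset[0,T]$ with $t_1<t_2$ and $y(t_1)=y(t_2)=y_0$. For any loop,
$|s(z(t_1))|\le\sigma_0$. Otherwise, by \eqref{push}, $\dot y$ would have one
strict sign whenever $y$ is near $y_0$, and $y$ could not return to $y_0$.
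Consequently $f(x(t),y_0)\le-3c/8$ on $[0,T]$. Call the loop admissible if
$\beta(y_0)(y(t)-y_0)\le2R\nu$ on it. On an admissible loop,
\begin{align}
\frac{d}{dt}V(x,y_0)&=f(x,y_0)+\partial_{r-1}V(x,y_0)(y-y_0)\nonumber\\
&\le-3c/8+4R\nu=-c/4 .\label{loop}
\end{align}

\emph{Step 3: erasure.} We build an absolutely continuous function $\hat y$ on
$[0,T]$ with three properties:
\begin{itemize}
\item $\hat y=y$ at $0$ and at $T$;
\item each component of $\{\hat y\ne y\}$ is the interior of an admissible
loop, on which $\hat y$ is constant;
\item the total variation of $\hat y$ is at most $12R$.
\end{itemize}
By compactness, only finitely many components of
$\{\beta\ne0\}\cap[-R,R]$ meet $\{|\beta|\ge\nu\}$. Let $\Lambda$ consist of
those of their endpoints at which $\beta=0$. This finite set cuts $[-R,R]$
into cells, and on each cell either $\beta\ge-\nu$ throughout or $\beta\le\nu$
throughout.

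Run through $[0,T]$. Whenever $y$ meets a level of $\Lambda$, hold $\hat y$ at
that level until the last visit of $y$ to it, and resume from there. Loops at
such levels are admissible. On each of the finitely many remaining intervals
$[t_1,t_2]$, $y$ stays in one cell. If $\beta\ge-\nu$ on that cell, set
\[
\hat y(t)=\min\Big(\max_{[t_1,t]}y,\ \max_{[t,t_2]}y\Big).
\]
Then $\hat y\ge y$, so the erased loops are admissible. Otherwise
$\beta\le\nu$ on the cell, and we exchange $\min$ and $\max$. In both cases
$\hat y$ has at most two monotone pieces on $[t_1,t_2]$. Apart from the
initial one, the remaining intervals start at distinct levels of $\Lambda$, so
each cell is used at most three times. The total variation is thus at most
$3\cdot2\cdot2R=12R$.

\emph{Step 4: decrease.} Almost everywhere on $\{\hat y=y\}$, we have
$\dot{\hat y}=\dot y$, so $V(x,\hat y)$ has derivative $f+s\dot y$. This is at
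most $-c/2+\sigma|\dot{\hat y}|$ if $|s|<\sigma$, and at most $-c/4$
otherwise, by \eqref{push}. On $\{\hat y\ne y\}$ we use \eqref{loop}.
Integrating,
\[
V(z(T))\le1-cT/4+12R\sigma\le1-cT/4+c\tau/8 .
\]
So the path cannot leave $S$ through $\{V=2\}$ before time $\tau$. Either it
reaches $\{V=\frac12\}$ by then, or we may take $T=\tau$. In both cases
$V\le1-c\tau/8$ at some time in $[0,\tau]$.\hfill$\square$

\end{document}
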